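# Temporal-Differential Learning Is Unconditionally Stable Only for Features of Constant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the features for which continuous-time temporal-differential (CT-TD) learning can be run without tuning the step size to the environment. Among smooth feature maps of rank at least two, they are exactly those of constant Euclidean norm. With such features, CT-TD learning is stable along every continuous semimartingale for every step size, and its prediction error has a finite-time bound that requires no mixing. With any other features, for any constant step size and any nondegenerate diffusion environment, a smooth compactly supported change of drift makes the algorithm diverge with probability one, faster than any prescribed exponential rate. This change preserves the stationary distribution, the Dirichlet form and the mean ODE of the algorithm. For decreasing step sizes, it makes the error at any prescribed time arbitrarily large.

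## 1 Introduction

Reinforcement learning (RL) in continuous environments replaces recursions by differential equations, and this changes the role of the step size. A gradient recursion is unstable for large step sizes because it overshoots. A gradient flow cannot overshoot, so continuous-time least-mean-squares learning is stable for every step size and every data stream. It is natural to ask whether the same is true of value estimation.

Bian and Jiang (2020) introduced CT-TD learning as a stochastic differential equation (SDE) driven by the differential $d\phi_t$ of the feature vector. Their analysis compares this SDE with its mean ordinary differential equation (ODE), which is always stable. The SDE has a property that the mean ODE does not show. Its leading term depends on the curve traced by the features, and not on the speed at which the curve is traced. In geometric language, the weights undergo parallel transport, and each loop in the state space multiplies them by a matrix.

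The aim of this paper is to find the features for which these matrices cannot destabilize learning. First, if the feature vector has constant norm, then CT-TD learning has a Lyapunov function along each sample path, whatever the step size (Theorems 1 and 2). Second, and this is the main result, no other feature map of rank at least two is safe for even one step size (Theorems 3 and 4). The instability is on-policy, and it occurs in environments that have the same stationary distribution, Dirichlet form and mean ODE as a given one.

## 2 Related Works

Continuous-time TD methods were studied by Doya (2000) and, through martingale conditions, by Jia and Zhou (2022). Kobeissi and Bach (2022) obtained convergence rates with independent samples. Mou (2025) gave single-trajectory bounds for least-squares TD under ellipticity and a Poincaré inequality. These works do not consider which features make the on-line SDE stable.

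In discrete time, on-policy linear TD learning converges for arbitrary independent features (Tsitsiklis and Van Roy, 1997). A safe constant step size can be computed from a feature bound, the mixing time and the mean ODE (Srikant and Ying, 2019). For decreasing step sizes, the first two suffice (Lee and Orabona, 2026). These step sizes vanish with the sampling period, so they give no information on the SDE. Gallici et al. (2024) showed that layer normalization, together with regularization, stabilizes the averaged TD update.

The closest precedent for our stability results is Schapire and Warmuth (1996), who proved worst-case bounds for a modified discrete-time TD rule. The proofs of Theorems 1 and 2 observe that, on a sphere, unmodified CT-TD learning takes the form of their rule, and then adapt their quadratic potential argument to Itô calculus.

The instability proof also borrows ideas. Small Lyapunov exponents force an invariant measure on a flag manifold, a principle due to Furstenberg (1963). Entropy and Fisher information versions of it were given by Baxendale (1989) and Bedrossian et al. (2022). We derive the version needed here by time reversal, following Föllmer (1985) and Lyons and Zheng (1988). Large divergence-free drifts have been studied by Berestycki et al. (2005), Hwang et al. (2005) and Constantin et al. (2008). To our knowledge, the construction in Lemma 7, the rigidity statement in Lemma 8 and the resulting characterization are new.

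## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $[\cdot]$ for quadratic variation. Let $x_t$ be a Markov process on $X$ with generator $\mathcal A$ and stationary distribution $\mu$. Let $\gamma>0$ and $\mathcal T=\mathcal A-\gamma$. The value function of a reward $r\in L^2_\mu$ is the solution $V^*$ of $\mathcal TV^*+r=0$.

Given features $\phi:X\to\mathbb R^N$, put $\phi_t=\phi(x_t)$ and $r_t=r(x_t)$. CT-TD learning is the Itô equation

$$dc_t=\alpha_t\phi_t\left(c_t^\top d\phi_t-\gamma c_t^\top\phi_t\,dt+r_t\,dt\right).\tag{1}$$

A *step size* $\alpha_t$ is any positive, nonincreasing, continuously differentiable function. Constants are allowed. The solution has the form $c_t=\Phi_tc_0+f_t$, where $\Phi_t$ is the fundamental matrix of (1) with $r=0$. The mean ODE is

$$\dot c_t=\alpha_t\left(\mathbb E_\mu[\phi\,\mathcal T\phi^\top]c_t+\mathbb E_\mu[\phi r]\right).\tag{2}$$

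Our instability results concern the following setting.

**Assumption 1 (Diffusion environment).** $X$ is a connected smooth manifold without boundary. The process $x_t$ is a stationary, nonexplosive diffusion with smooth coefficients and a nondegenerate diffusion matrix. The components of $\phi$ are smooth and linearly independent, and $|\phi|,|\nabla\phi|,|\mathcal A\phi|\in L^4_\mu$.

Here $\nabla$ is the gradient for the Riemannian metric defined by the second-order part of $\mathcal A$. We write $\operatorname{div}$ for the divergence with respect to $\mu$, and regard vector fields as first-order operators. Then $\mathcal A=\operatorname{div}\nabla+b_0$ with $\operatorname{div}b_0=0$.

A smooth, compactly supported vector field $b$ is called a *neutral drift* if

$$\operatorname{div}b=0,\qquad \mathbb E_\mu\left[\phi\,(b\phi)^\top\right]=0.\tag{3}$$

The environment with generator $\mathcal A+b$ again satisfies Assumption 1, and we denote its law by $\mathbb P_b$. It has the same stationary distribution, the same diffusion matrix and the same mean ODE (2). It also has the same Dirichlet form $\mathbb E_\mu|\nabla f|^2$. Hence mixing bounds obtained from a Poincaré or logarithmic Sobolev inequality hold with unchanged constants.

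For a constant step size $\alpha$, the Lyapunov exponent

$$\lambda(\alpha,b)=\lim_{k\to\infty}\frac1k\log|\Phi_k|$$

exists $\mathbb P_b$-almost surely and is deterministic (Appendix A).

## 4 Learning with Features of Constant Norm

Suppose that $|\phi|$ is a positive constant. Rescaling $\phi$, $c$ and $\alpha$, we may take $|\phi|=1$.

**Theorem 1.** *Let $\phi_t$ be any continuous semimartingale with $|\phi_t|=1$, and let $r_t$ be progressively measurable and locally square integrable. For every step size, with probability one,*

$$|c_t|^2\le(1+\alpha_0)|c_0|^2+\frac1{2\gamma}\int_0^t\alpha_sr_s^2\,ds,\qquad t\ge0.\tag{4}$$

*In particular, $|\Phi_t|^2\le1+\alpha_0$. Under Assumption 1, $\lambda(\alpha,b)<0$ for every $\alpha>0$ and every neutral drift $b$.*

The proof is given in Appendix B.1. Although (1) has multiplicative noise, its Lyapunov function $(1+\alpha_t)|c_t|^2-\alpha_t(c_t^\top\phi_t)^2$ has no martingale part. The same function controls the prediction error.

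**Theorem 2.** *Let $x_t$ be a stationary Markov process. Suppose that $|\phi|=1$, that the components of $\phi$ lie in the $L^2_\mu$ domain of $\mathcal A$, and that $\phi_t$ has continuous paths. For every constant $\alpha>0$, every $T>0$ and every $\bar V=\bar c^\top\phi$,*

$$\frac1T\,\mathbb E\int_0^T\left(c_t^\top\phi_t-V^*(x_t)\right)^2dt\le\frac{\|\mathcal T\bar V+r\|_\mu^2}{\gamma^2}+\frac{\alpha\|\mathcal T\bar V\|_\mu^2}{2\gamma^2}+\frac{(1+\alpha)|c_0-\bar c|^2}{\alpha\gamma T}.\tag{5}$$

The proof is given in Appendix B.2.

The left-hand side is the error of the predictions made on-line. The first term on the right is the square of the approximation bound of Bian and Jiang (2020, Theorem 1), with the TD fixed point replaced by an arbitrary element of the span. For $\alpha=T^{-1/2}$, the other terms are $O(T^{-1/2})$. The bound does not involve $N$, a mixing time, an ellipticity constant or the feature covariance.

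Any bounded feature map can be brought into this class by appending the feature $(R^2-|\phi|^2)^{1/2}$, where $R>\sup|\phi|$.

## 5 Learning with Features of Varying Norm

Define the open set

$$O=\left\{x\in X:\ \operatorname{rank}d\phi(x)\ge2\ \text{ and }\ \nabla|\phi|^2(x)\ne0\right\}.$$

A single point of $O$ is enough to destroy the conclusions of Theorem 1.

### 5.1 Constant step sizes

**Theorem 3.** *Under Assumption 1, let $O'\subseteq O$ be open and nonempty, let $J\subset(0,\infty)$ be a compact interval, and let $\Lambda>0$. There is a neutral drift $b$, supported in $O'$, such that*

$$\lambda(\alpha,b)>\Lambda\qquad\text{for all }\alpha\in J.$$

*For each $\alpha\in J$, each reward and Lebesgue-almost every $c_0$, we then have $|c_k|>e^{\Lambda k}$ for all large integers $k$, $\mathbb P_b$-almost surely.*

The proof is given in Appendix B.3.

Thus no rule based on $\phi$, $\gamma$, $\mu$, the Dirichlet form and the mean ODE can select a safe constant step size, however small.

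### 5.2 Decreasing step sizes

A decreasing step size may restore convergence in each fixed environment. It does not restore a uniform finite-time bound.

**Theorem 4.** *Under Assumption 1, for every step size and all $T,L>0$,*

$$\sup_b\mathbb P_b\left(|\Phi_T|>L\right)\ge\mu(O),$$

*where $b$ ranges over the neutral drifts. If $c_0$ has a fixed density and is independent of the environment, then also*

$$\sup_b\mathbb P_b\left(\|c_T^\top\phi-V^*\|_\mu>L\right)\ge\mu(O),$$

*where $V^*$ is the value function of the environment $\mathcal A+b$.*

The proof is given in Appendix B.4.

If $X$ and $\phi$ are real analytic and $O$ is nonempty, then $\mu(O)=1$. The constants in the finite-time analysis of Bian and Jiang (2020) depend on moments involving $\mathcal A\phi$, which a neutral drift changes. Theorem 4 shows that some such dependence is unavoidable.

These results together answer the question of Section 1.

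**Corollary 5.** *Under Assumption 1, suppose that $d\phi$ has rank at least two on a dense set. The following are equivalent.*

1. *$|\phi|$ is constant.*
2. *$\lambda(\alpha,b)<0$ for every $\alpha>0$ and every neutral drift $b$.*
3. *$\sup_b\lambda(\alpha,b)<\infty$ for some $\alpha>0$.*
4. *For some step size and some $T>0$, $|\Phi_T|$ is bounded in probability, uniformly over neutral drifts.*

Indeed, the first statement implies the others by Theorem 1. If it fails, then $O$ is nonempty, and the others fail by Theorems 3 and 4.

## 6 Examples

### 6.1 The continuous-time ARMA(2,1) benchmark

The first experiment of Bian and Jiang (2020) uses a stable planar Ornstein–Uhlenbeck process with noise covariance $\operatorname{diag}(1,2)$, the step size $0.7/(1+t)$, and the features

$$\phi=(1,\ x_1,\ x_2,\ x_1^2,\ x_1x_2,\ x_2^2)^\top.$$

Started from stationarity, this example satisfies Assumption 1, and $O=\mathbb R^2\setminus\{0\}$. Take Gaussian initial weights. By Theorem 4, the drift can be modified on a compact set so that the error at $t=1000$ exceeds any given number with probability $0.99$. The Gaussian stationary distribution and the equilibrium of (2) are unchanged.

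### 6.2 Fourier features

On the two-dimensional torus, let

$$\phi=(\cos x_1,\ \sin x_1,\ \cos x_2,\ (1+\varepsilon)\sin x_2)^\top.$$

Theorems 1 and 2 apply for $\varepsilon=0$, while Theorems 3 and 4 apply for every $\varepsilon>0$. Unconditional stability is therefore a property of the basis, and not of its span.

### 6.3 A single feature

For $N=1$, formula (6) below gives $\lambda(\alpha,b)<0$ for all $\alpha$ and $b$, whether or not $|\phi|$ is constant. Hence the rank condition in Corollary 5 cannot be dropped.

## 7 Conclusions

For feature maps of rank at least two, constant norm is necessary and sufficient for CT-TD learning to be stable irrespective of the environment. The mean ODE does not detect this condition.

Two questions remain. The proof of Theorem 3 uses compactness, so it does not say how large the destabilizing drift must be. It would also be useful to have a corresponding classification for environments with jumps, where the identity behind Theorem 1 fails.

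## Appendix A. Review of Diffusions and Matrix Products

**Diffusions.** Let $b$ be a neutral drift. The diffusion with generator $\mathcal A+b$ is nonexplosive by Girsanov's theorem. It has stationary distribution $\mu$ because $\operatorname{div}b=0$, and it is ergodic by ellipticity and connectedness. Its time reversal is the stationary diffusion with generator $\operatorname{div}\nabla-b_0-b$ (Nelson, 1958). For smooth $f$ and $g$, we have $d[f(x),g(x)]_t=2\langle\nabla f,\nabla g\rangle(x_t)\,dt$.

**Determinant and Lyapunov exponent.** Put $h=|\phi|^2/2$. Itô's formula gives

$$\log\det\Phi_T=\int_0^T\alpha_t\,dh(x_t)-\int_0^T\left(\alpha_t|\nabla\phi|^2+\alpha_t\gamma|\phi|^2+\alpha_t^2|\nabla h|^2\right)(x_t)\,dt.\tag{6}$$

Integrating the first term by parts and using stationarity, we obtain

$$\mathbb E_b\left|\log\det\Phi_T\right|\le C_0(1+T).\tag{7}$$

The constant $C_0$ does not depend on $b$, and depends on the step size only through an upper bound on $\alpha_0$.

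Let $\|\cdot\|_F$ be the Frobenius norm. The drift and the quadratic variation rate of $\log\|\Phi_t\|_F$ are bounded by a multiple of

$$|\phi||(\mathcal A+b)\phi|+|\phi|^2+|\phi|^2|\nabla\phi|^2,$$

which is $\mu$-integrable. For constant $\alpha$, Kingman's subadditive ergodic theorem and (7) therefore show that $k^{-1}\log|\Phi_k|$ converges to a finite constant, almost surely and in $L^1$.

**Flags.** Let $\mathbb F$ be the compact manifold of complete flags $F_1\subset\dots\subset F_N=\mathbb R^N$, with its rotation-invariant probability measure $m$. An invertible matrix $S$ acts on $\mathbb F$, and its Jacobian with respect to $m$ satisfies

$$|\log\operatorname{Jac}S|\le C_N\log\left(|S||S^{-1}|\right)\le C_N\left(N\log|S|-\log|\det S|\right).\tag{8}$$

To see the first inequality, note that scalars and orthogonal matrices preserve $m$. By the singular value decomposition, we may take $S=e^D$ with $D$ diagonal and $|D|\le\log(|S||S^{-1}|)$. Then $S$ acts as the time-one map of a vector field that is linear in $D$, whose divergence is bounded by $C_N|D|$.

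**Furstenberg's lemma** (Furstenberg, 1963; Zimmer, 1984, Corollary 3.2.2). If a subgroup of $PGL(W)$ preserves a probability measure on the projective space of a finite-dimensional real space $W$, then either it is relatively compact or some proper nonzero subspace has a finite orbit under it. Consequently, a connected group that acts irreducibly on $W$ and preserves such a measure acts by similarities of some inner product.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

Write (1) as $dc=\alpha\phi\,d\delta$, omitting time subscripts. Since $|\phi|=1$, the process $\int\phi^\top d\phi=-\frac12\sum_j[\phi_j]$ has finite variation. Thus

$$\sum_jd[\phi_j,c_j]=\alpha\,d\Big[\int\phi^\top d\phi,\ \delta\Big]=0,$$

and the product rule gives

$$d(c^\top\phi)-\gamma c^\top\phi\,dt+r\,dt=(1+\alpha)\,d\delta.$$

Fix $\bar c\in\mathbb R^N$, and set

$$e=c-\bar c,\qquad v=e^\top\phi,\qquad\eta=\frac\alpha{1+\alpha},\qquad dS=\bar c^\top d\phi-\gamma\bar c^\top\phi\,dt+r\,dt.$$

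Then

$$de=\eta\,\phi\,(dv-\gamma v\,dt+dS).\tag{9}$$

Let $\mathcal E=(1+\alpha)|e|^2-\alpha v^2$, so that $|e|^2\le\mathcal E\le(1+\alpha)|e|^2$. In Itô's formula for $\mathcal E$, the terms in $v\,dv$ cancel, leaving

$$d\mathcal E=\dot\alpha(|e|^2-v^2)\,dt+2\alpha v(dS-\gamma v\,dt)+\alpha\left(\eta\,d[v+S]-d[v]\right).$$

The first term is nonpositive. Since $\eta(p+q)^2-p^2\le\alpha q^2$ for all real $p$ and $q$,

$$d\mathcal E\le2\alpha v(dS-\gamma v\,dt)+\alpha^2d[S].\tag{10}$$

For $\bar c=0$, the right-hand side is $2\alpha v(r-\gamma v)\,dt\le\alpha r^2dt/(2\gamma)$. This proves (4).

Now let Assumption 1 hold, with $\alpha$ constant and $r=0$. Put $\Gamma_t=(1+\alpha)I-\alpha\phi_t\phi_t^\top$ and $u_t=\Phi_t^\top\phi_t$. By (10),

$$\Phi_k^\top\Gamma_k\Phi_k\preceq\Gamma_0-2\alpha\gamma\int_0^ku_tu_t^\top dt.\tag{11}$$

By (9), $\Phi_t=I+\eta\int_0^t\phi_s(du_s-\gamma u_s\,ds)^\top$. Almost surely, this matrix integral is a uniform limit on $[0,k]$ of a subsequence of Riemann sums. On that event, if a vector $c$ satisfies $u_t^\top c=0$ on $[0,k]$, then $\Phi_tc=c$, and so $\phi_t^\top c=0$ on $[0,k]$.

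Hence the integral in (11) is positive definite whenever $\int_0^k\phi_t\phi_t^\top dt$ is. By the ergodic theorem, this has positive probability for some $k$. The stationary cocycle $\Gamma_k^{1/2}\Phi_k\Gamma_0^{-1/2}$ then has norm at most one, and less than one with positive probability. Subadditivity yields

$$\lambda(\alpha,b)\le\frac1k\,\mathbb E_b\log\left|\Gamma_k^{1/2}\Phi_k\Gamma_0^{-1/2}\right|<0.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Let $\rho=\mathcal T\bar V+r$. Then $dS=\rho(x_t)\,dt+dM_t$, where $M$ is a continuous square-integrable martingale. Itô's formula for $\bar V^2$ and stationarity give

$$\frac1T\mathbb E[M]_T=-2\langle\bar V,\mathcal T\bar V\rangle_\mu-2\gamma\|\bar V\|_\mu^2\le\frac{\|\mathcal T\bar V\|_\mu^2}{2\gamma}.$$

Completing the square in (10), we have

$$d\mathcal E+2\alpha\gamma\Big(v-\frac\rho{2\gamma}\Big)^2dt\le\frac{\alpha\rho^2}{2\gamma}\,dt+2\alpha v\,dM+\alpha^2d[M].$$

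Localize the stochastic integral, take expectations, and use $\mathcal E\ge0$ and monotone convergence. This gives

$$\frac2T\,\mathbb E\int_0^T\Big(v-\frac\rho{2\gamma}\Big)^2dt\le\frac{\|\rho\|_\mu^2+\alpha\|\mathcal T\bar V\|_\mu^2}{2\gamma^2}+\frac{(1+\alpha)|c_0-\bar c|^2}{\alpha\gamma T}.$$

The function $\Delta=\bar V-V^*$ satisfies $\mathcal T\Delta=\rho$. Since $\mathcal A$ is dissipative on $L^2_\mu$, we have $\langle\Delta,\rho\rangle_\mu\le-\gamma\|\Delta\|_\mu^2$. Equivalently,

$$2\Big\|\Delta+\frac\rho{2\gamma}\Big\|_\mu^2\le\frac{\|\rho\|_\mu^2}{2\gamma^2}.$$

The prediction error is the sum of $v-\rho/(2\gamma)$ and $\Delta+\rho/(2\gamma)$. Adding the two bounds proves (5). $\blacksquare$

### B.3 Proof of Theorem 3

We first introduce the objects used here and in Appendix C.

*Adapted sets.* Call a chart $(z_1,\dots,z_n)$ in $O$ *good* if, throughout the chart, $\mu$ is Lebesgue measure, $\partial_1\phi$ and $\partial_2\phi$ are independent, and $\partial_1h\ne0$. Every point of $O$ lies in a good chart. Indeed, choose coordinates centred at the point that have the last two properties there. Replace $z_1$ by the integral of the density of $\mu$ from $0$ to $z_1$, which preserves the coordinate directions at the centre, and then shrink the chart.

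An open set $U$ is *adapted* if it is a finite disjoint union of open sets, each relatively compact in a good chart. On $U$, the fields $\partial_1$ and $\partial_2$ are bounded and divergence free.

*Lifts.* A vector field $Y$ on an open subset of $X$ lifts to a field $\widetilde Y$ on the corresponding part of $J\times X\times\mathbb F$. At $(a,x,\theta)$, the lift keeps $a$ fixed, moves $x$ along $Y$, and moves $\theta$ by the infinitesimal action of the matrix $a\,\phi\,(Y\phi)^\top$. Put $D_i=\widetilde{\partial_i}$. Let $\mathcal C(U)$ be the space of smooth compactly supported functions on $J\times U\times\mathbb F$.

*A compact set of measures.* For a compact $B\subset U$ and $K\ge1$, let $\mathcal N$ be the set of probability measures $\nu$ on $J\times X\times\mathbb F$ with the following two properties. First, the $X$-marginal of $\nu$ is at most $K\mu$ and gives mass at least $1/K$ to $B$. Second,

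$$|\nu(D_ig)|\le K\,\nu(g^2)^{1/2},\qquad g\in\mathcal C(U),\quad i=1,2.\tag{12}$$

This set is tight and weakly closed, hence weakly compact.

*Occupation measures.* Let $\theta_0$ have law $m$ and be independent of the environment. Put $\theta_t=\Phi_t\theta_0$ and $y_t=(\alpha_t,x_t,\theta_t)$. For an event $E$ determined by $(x_t)_{t\le T}$, define

$$\nu(g)=\frac1T\,\mathbb E\Big[\int_0^Tg(y_t)\,dt\ \Big|\ E\Big].\tag{13}$$

We now prove the theorem. Choose an adapted $U\subset O'$ and a compact $B\subset U$ with $\mu(B)>0$. Let $C_1$ be the constant of Lemma 6 for $\epsilon=T_0=1$, and set

$$K=\max\left\{1/\mu(B),\ \sqrt{C_1(\Lambda+2)}\right\}.$$

Let $b$ be the neutral drift given by Lemma 7. We claim that the neutral drift $Ab$ has the required property for all large $A$.

Otherwise, there are $A_j\to\infty$ and constant step sizes $a_j\in J$ with $\lambda(a_j,A_jb)\le\Lambda$. By the $L^1$ convergence in Appendix A, there are integers $T_j\ge1$ with

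$$\frac1{T_j}\,\mathbb E_{A_jb}\log^+|\Phi_{T_j}|\le\Lambda+1.$$

Let $\nu_j$ be the corresponding measures (13), with $E$ the sure event. Their $X$-marginal is $\mu$, so (14) shows that $\nu_j\in\mathcal N$. By (15), any limit point $\nu\in\mathcal N$ satisfies $\nu(\tilde bg)=0$ for all $g\in\mathcal C(U)$. This contradicts Lemma 7 and proves the claim.

For the last assertion, fix a path along which $k^{-1}\log|\Phi_k|\to\lambda>\Lambda$. The set of $c_0$ with $|\Phi_kc_0+f_k|\le e^{\Lambda k}$ lies in a slab of width $2e^{\Lambda k}/|\Phi_k|$. These widths are summable. The assertion follows from the Borel–Cantelli lemma for Lebesgue measure on balls, together with Fubini's theorem. $\blacksquare$

### B.4 Proof of Theorem 4

Suppose that, for some $\epsilon>0$, the event $E=\{|\Phi_T|\le L\}$ satisfies $\mathbb P_b(E)\ge1-\mu(O)+2\epsilon$ for all neutral $b$.

Cover a large compact subset of $O$ by finitely many cubes that are relatively compact in good charts, and remove from each cube the closures of its predecessors. This gives an adapted set $U$ containing a compact set $B$ with $\mu(B)\ge\mu(O)-\epsilon$. Choose $J$ to contain $[\alpha_T,\alpha_0]$.

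For every neutral drift, the $X$-marginal of (13) is at most $\mu/\epsilon$. It gives $B$ mass at least $\mathbb P_b(E)-\mu(X\setminus B)\ge\epsilon$. By (14), all these measures lie in $\mathcal N$ for a single $K$. Take $b$ from Lemma 7 and consider the drifts $Ab$ as $A\to\infty$. By (15), a limit point contradicts Lemma 7. This proves the first assertion.

For the second, note that $\|V^*\|_\mu\le\|r\|_\mu/\gamma$ and that $\mathbb E_\mu[\phi\phi^\top]$ is positive definite. So $\|c_T^\top\phi-V^*\|_\mu\le L$ implies $|c_T|\le L'$, with $L'$ independent of $b$. Given a path with $|\Phi_T|>L''$, this confines $c_0$ to a slab of width at most $2L'/L''$. An absolutely continuous probability measure gives uniformly small mass to thin slabs. Apply the first assertion with threshold $L''$, and let $L''\to\infty$. $\blacksquare$

## Appendix C. Technical Lemmas

The first lemma shows that moderate growth of $\Phi_T$ makes the occupation measure regular, uniformly in the drift.

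**Lemma 6.** *Fix $J$, an adapted set $U$, and $\epsilon,T_0>0$. Consider (13) in the environment $\mathcal A+Ab$, where $b$ is neutral and $A>0$. Suppose that $T\ge T_0$, that $\mathbb P(E)\ge\epsilon$, and that $\alpha_t\in J$ on $[0,T]$. Then, for $g\in\mathcal C(U)$ and $i=1,2$,*

$$\nu(D_ig)^2\le C_1\Big(1+\frac1T\,\mathbb E\left[\log^+|\Phi_T|\ \middle|\ E\right]\Big)\,\nu(g^2),\tag{14}$$

$$|\nu(\tilde bg)|\le C_2/A.\tag{15}$$

*The constant $C_1$ is independent of $b$, $A$, $T$, $E$, $g$ and the step size. The constant $C_2$ may depend in addition on $g$ and on a bound for $|\dot\alpha_t|$ on $[0,T]$.*

**Proof.** By Itô's formula,

$$dg(y_t)=\left(A\,\tilde bg(y_t)+\ell_t\right)dt+dM_t.$$

Since $g$ has compact support, $\ell_t$ and $d[M]_t/dt$ are bounded independently of $A$ and $b$. Integrate, condition on $E$, and use $\mathbb E[|M_T|\mid E]\le(\mathbb E[M]_T/\epsilon)^{1/2}$. This gives (15).

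For (14), let $\mathbb P$ be the joint law of the path and $\theta_0$. Let $\mathbb Q$ be the law under which the path has the same distribution, while $\theta_T$ has law $m$ and is independent of the path. Then $d\mathbb Q/d\mathbb P$ is the Jacobian of $\Phi_T$ at $\theta_0$, so the two laws are equivalent. Write $\mathbb P_E=\mathbb P(\cdot\mid E)$. By (7) and (8), the relative entropies satisfy

$$\begin{aligned}\mathcal K&:=\mathrm{KL}(\mathbb P_E\|\mathbb P)+\mathrm{KL}(\mathbb P_E\|\mathbb Q)\\&\le2\log\frac1\epsilon+C_N\Big(N\,\mathbb E\left[\log^+|\Phi_T|\mid E\right]+\frac{C_0(1+T)}\epsilon\Big).\end{aligned}\tag{16}$$

Choose $\xi_k\in C_c^\infty(U)$ equal to $z_k$ near the projection of the support of $g$. Put $g_k=g\,\langle\partial_i,\partial_k\rangle$, so that $\sum_kg_k\nabla\xi_k=g\,\partial_i$. Let $\mathcal A^\pm=\operatorname{div}\nabla\pm(b_0+Ab)$, and let hats denote time reversal on $[0,T]$. Define

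$$M^+=\sum_k\int_0^Tg_k(y_t)\left(d\xi_k(x_t)-\mathcal A^+\xi_k(x_t)\,dt\right),$$

$$M^-=\sum_k\int_0^Tg_k(\hat y_t)\left(d\xi_k(\hat x_t)-\mathcal A^-\xi_k(\hat x_t)\,dt\right).$$

The first is the terminal value of a $\mathbb P$-martingale. The second is the terminal value of a $\mathbb Q$-martingale in the filtration generated by $\theta_T$ and $\hat x$. Indeed, $\hat y$ is adapted to this filtration, because $\theta_t=\Phi_t\Phi_T^{-1}\theta_T$ and $\Phi_T\Phi_t^{-1}$ depends only on the path over $[t,T]$. Both martingales have total quadratic variation $2\int_0^T(g^2|\partial_i|^2)(y_t)\,dt$.

The Riemann sums of the forward and backward integrals against $\xi_k$ add up to $-\sum\Delta g_k\,\Delta\xi_k$. This converges in probability to

$$-[g_k(y),\xi_k(x)]_T=-2\int_0^T\big(\widetilde{\nabla\xi_k}\,g_k\big)(y_t)\,dt.$$

Since $\mathbb P$ and $\mathbb Q$ are equivalent, and $\operatorname{div}\partial_i=0$, we get

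$$M^++M^-=-2\int_0^T\sum_k\big(\widetilde{\nabla\xi_k}\,g_k+g_k\operatorname{div}\nabla\xi_k\big)(y_t)\,dt=-2\int_0^TD_ig(y_t)\,dt.$$

Recall the entropy inequality: $\mathbb E_{\mathbb P_E}f\le\mathrm{KL}(\mathbb P_E\|\mathbb Q)$ whenever $\mathbb E_{\mathbb Q}e^f\le1$. Apply it to the exponential martingale of $sM^-$ under $\mathbb Q$, and likewise to that of $sM^+$ under $\mathbb P$. Adding the two inequalities gives

$$-2sT\,\nu(D_ig)-2s^2T\,\nu(g^2|\partial_i|^2)\le\mathcal K,\qquad s\in\mathbb R.$$

Optimizing over $s$ yields $\nu(D_ig)^2\le2\mathcal K\,\nu(g^2|\partial_i|^2)/T$. With (16), this proves (14). $\blacksquare$

The next lemma constructs drifts that impose invariance in two directions at once.

**Lemma 7.** *For any $J$, $U$, $B$ and $K$, there is a neutral drift $b$ supported in $U$ such that no $\nu\in\mathcal N$ satisfies $\nu(\tilde bg)=0$ for all $g\in\mathcal C(U)$.*

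**Proof.** For $\Psi\in C_c^\infty(U)$, the field $b_\Psi=(\partial_2\Psi)\partial_1-(\partial_1\Psi)\partial_2$ is divergence free. Integration by parts gives

$$\mathbb E_\mu[\phi_j\,b_\Psi\phi_l]=\int_U\Psi\left(\partial_1\phi_j\,\partial_2\phi_l-\partial_2\phi_j\,\partial_1\phi_l\right)d\mu.$$

Let $f_1,\dots,f_p$ be a basis for the span on $U$ of the functions in parentheses. Then $b_\Psi$ is neutral if $\Psi$ is orthogonal to each $f_j$. Choose points $x^1,\dots,x^p\in U$ with $\det(f_j(x^l))\ne0$. By continuity, we may take their $z_1$-coordinates to be irrational.

Choose an open set $U'\supset B$ and a function $\chi\in C_c^\infty(U)$ equal to one on $U'$. For integers $k\ge1$, consider the strips

$$S_k(\delta)=\{x\in U:\operatorname{dist}(z_1,\mathbb Z/k)<\delta\}.$$

Pick $0<\delta_k\le k^{-2}$ so that the closure of $S_k(2\delta_k)$ contains no $x^l$. Let $\zeta_k(z_1)$ be smooth, equal to one on $S_k(\delta_k)$, and zero outside $S_k(2\delta_k)$. Set

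$$\Psi_k=\chi\left((1-\zeta_k)z_2-\zeta_kz_1\right)+\Psi_k'.$$

Here $\Psi_k'$ is a linear combination of bump functions at the points $x^l$, whose supports avoid $S_k(2\delta_k)$ and have total measure at most $1/k$. If the bumps are sufficiently concentrated, the determinant condition lets us choose their coefficients so that $b_k=b_{\Psi_k}$ is neutral.

By construction, $b_k=\partial_2$ on $U'\cap S_k(\delta_k)$. Also $b_k=\partial_1$ on an open set $U_k\subset U'$ with $\mu(U'\setminus U_k)\to0$.

Suppose the lemma is false. Then for each $k$ there is $\nu_k\in\mathcal N$ with $\nu_k(\tilde b_kg)=0$ for all $g\in\mathcal C(U)$.

By (12), there is $\beta_k$ of norm at most $K$ in $L^2(\nu_k)$ such that $\nu_k(D_1g)=\nu_k(\beta_kg)$ on $\mathcal C(U)$. Testing with $g\in\mathcal C(U_k)$ shows that $\beta_k=0$ almost everywhere over $U_k$. Hence, for $g\in\mathcal C(U')$,

$$|\nu_k(D_1g)|\le K\|g\|_\infty\left(K\mu(U'\setminus U_k)\right)^{1/2}\to0.$$

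Next, let $q_k(z_1)\ge0$ be smooth and $1/k$-periodic, with mean one and support in $S_k(\delta_k)$. Write $q_k=1+Q_k'$ with $|Q_k|\le1/k$. For $g\in\mathcal C(U')$,

$$0=\nu_k\big(\tilde b_k(q_kg)\big)=\nu_k(q_kD_2g)=\nu_k(D_2g)+\nu_k\big(D_1(Q_kD_2g)\big)-\nu_k(Q_kD_1D_2g).$$

By (12) and the bound on $Q_k$, the last two terms are $O(1/k)$.

A limit point $\nu\in\mathcal N$ therefore satisfies $\nu(D_1g)=\nu(D_2g)=0$ on $\mathcal C(U')$. It has positive mass over $B$, and hence over some coordinate cube $\Sigma\times\Sigma'\subset U'$, where $\Sigma$ is a square in $(z_1,z_2)$.

Restrict $\nu$ to this cube and disintegrate it with respect to $(a,z_3,\dots,z_n)$. The fields $D_1$ and $D_2$ do not act on these variables. Testing with products, and using a countable $C^1$-dense family of test functions, we see that almost every conditional measure on $\Sigma\times\mathbb F$ annihilates $D_1g$ and $D_2g$ for all $g\in C_c^\infty(\Sigma\times\mathbb F)$. This contradicts Lemma 8. $\blacksquare$

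The last lemma is where the norm of the features enters.

**Lemma 8.** *Let $\Sigma$ be an open square and let $a>0$. Suppose that $\phi:\Sigma\to\mathbb R^N$ is smooth, that $\partial_1\phi$ and $\partial_2\phi$ are everywhere independent, and that $\partial_1h$ never vanishes. Then no probability measure $\nu$ on $\Sigma\times\mathbb F$ satisfies $\nu(D_1g)=\nu(D_2g)=0$ for all $g\in C_c^\infty(\Sigma\times\mathbb F)$.*

**Proof.** Suppose that $\nu$ exists. Replacing $\phi$ by $\sqrt a\,\phi$, we may take $a=1$. Put $\omega_i=\phi\,\partial_i\phi^\top$. By *transport* along a path we mean the solution map of $dc=(\omega_1dz_1+\omega_2dz_2)c$.

*Step 1: an invariant measure on flags.* The measure $\nu$ is invariant under the local flows of $D_1$ and $D_2$. So its $\Sigma$-marginal is a multiple of Lebesgue measure. Let $\pi_z$ be its conditional measures on $\mathbb F$. For each $s$ and $i$, transport from $z$ to $z+se_i$ carries $\pi_z$ to $\pi_{z+se_i}$, for almost every $z$ such that both points lie in $\Sigma$.

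By Fubini's theorem, there is a point $o$ such that, for almost every $z$, $\pi_z$ is the transport of $\pi_o$ along the horizontal-then-vertical path from $o$ to $z$. This formula defines a continuous version of $\pi_z$. By continuity, this version is preserved by transport along every axis-parallel segment.

Let $G$ be the group of transports along loops at $o$ made of such segments. It preserves $\pi_o$. It is path connected, since a loop can be shrunk to $o$ by dilation.

*Step 2: a parallel conformal structure.* Let $\mathcal S$ be the span of all the vectors $\partial_i\phi(z)$. Transport fixes $\mathcal S^\perp$ pointwise. The induced transport on $\mathbb R^N/\mathcal S^\perp\cong\mathcal S$ is the one defined by the orthogonal projection of $\phi$ onto $\mathcal S$. This projection differs from $\phi$ by a constant vector in $\mathcal S^\perp$, so it satisfies the same hypotheses.

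Let $W\subseteq\mathcal S$ be a minimal nonzero invariant subspace for the induced action of $G$. A flag $(F_j)$ determines a line in $W$, namely the first nonzero image in $W$ of the spaces $F_j\cap(W\oplus\mathcal S^\perp)$. This map is Borel and $G$-equivariant, so $G$ preserves a probability measure on the projective space of $W$. By Furstenberg's lemma, $G$ acts on $W$ by similarities of some inner product.

From now on, replace $\mathbb R^N$ by $\mathcal S$ and $\phi$ by its projection. Take an orthonormal basis of $W$ for this inner product. Transport it along the horizontal-then-vertical paths to obtain vectors $w_j(z)$, and put $H=\sum_jw_jw_j^\top$. Then $H$ is smooth and positive semidefinite, of rank $\dim W$. Transport along any axis-parallel segment preserves it up to a positive factor, so

$$\partial_iH=\omega_iH+H\omega_i^\top+\tau_iH\tag{17}$$

for smooth scalar functions $\tau_i$.

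If $H\partial_1\phi=H\partial_2\phi=0$ everywhere, then (17) makes the range of $H$ constant and orthogonal to $\mathcal S$, which is impossible. Since $\partial_1h\ne0$, we can therefore pass to a smaller square on which

$$(H\partial_1\phi,\ H\partial_2\phi)\ne(0,0),\qquad|\phi|\notin\{0,1\}.\tag{18}$$

*Step 3: $H$ cannot have rank one.* Let $w$ be a smooth unit vector spanning the range of $H$. Put

$$p=w^\top\phi,\qquad\zeta=\phi-pw,\qquad\beta=w^\top d\phi.$$

By (18), the one-form $\beta$ never vanishes. Apply (17) to $w$ and project orthogonally to $w$. This gives $dw=\zeta\beta$, and hence $dp=(1+|\zeta|^2)\beta\ne0$. Thus

$$dw=\frac\zeta{1+|\zeta|^2}\,dp.$$

Take $p$ as one of two local coordinates. Then $w$ is a function of $p$ alone, and so is its derivative $\zeta/(1+|\zeta|^2)$. The map $\zeta\mapsto\zeta/(1+|\zeta|^2)$ is at most two-to-one. So $\zeta$, and therefore $\phi=pw+\zeta$, is constant along the level curves of $p$. This contradicts the independence of $\partial_1\phi$ and $\partial_2\phi$.

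*Step 4: $H$ cannot have rank two or more.* Put $u_i=(I-\phi\phi^\top)\partial_i\phi$. These two vectors are independent by (18). The curvature

$$F=\partial_1\omega_2-\partial_2\omega_1-\omega_1\omega_2+\omega_2\omega_1=u_1\partial_2\phi^\top-u_2\partial_1\phi^\top$$

has rank two and trace zero. Equality of mixed partial derivatives in (17) gives

$$FH+HF^\top+\sigma H=0,\qquad\sigma=\partial_1\tau_2-\partial_2\tau_1.$$

Thus $F$ preserves the range of $H$. In the basis $(w_j)$, its restriction is $-\frac\sigma2I$ plus a skew-symmetric matrix. If $\sigma\ne0$, this restriction is invertible. The range of $H$ then equals the two-dimensional range of $F$, and $0=\operatorname{tr}F=-\sigma$, which is absurd. So $\sigma=0$ everywhere. Multiplying $H$ by a positive function, we may assume that $\tau_1=\tau_2=0$.

Now $FH=u_1(H\partial_2\phi)^\top-u_2(H\partial_1\phi)^\top$ is skew-symmetric, with range in the span of $u_1$ and $u_2$. It therefore equals $\kappa(u_1u_2^\top-u_2u_1^\top)$ for a smooth function $\kappa$. This means that

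$$H\partial_i\phi=\kappa u_i,\qquad i=1,2,$$

and $\kappa\ne0$ by (18).

Let $\psi=e^{-h}\phi$, so that $\partial_i\psi=e^{-h}u_i$. With $\ell=\kappa e^{2h}$, equation (17) becomes

$$\partial_iH=\ell\,\partial_i(\psi\psi^\top).$$

The matrices $\partial_1(\psi\psi^\top)$ and $\partial_2(\psi\psi^\top)$ are independent, because $u\mapsto u\psi^\top+\psi u^\top$ is injective. Equality of mixed partial derivatives now forces $\ell$ to be constant. Hence $H_0=H/\ell-\psi\psi^\top$ is a constant matrix, and

$$H_0\,\partial_i\phi=e^{-2h}\left(\partial_i\phi-2(\partial_ih)\,\phi\right).$$

The nonzero vector $(\partial_1h)\,\partial_2\phi-(\partial_2h)\,\partial_1\phi$ is thus an eigenvector of $H_0$ with eigenvalue $e^{-2h}$, at every point of the square. Since $H_0$ has finitely many eigenvalues, $h$ is constant. This contradicts $\partial_1h\ne0$. $\blacksquare$

## References

P. H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probability Theory and Related Fields*, 81, 1989.

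J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Inventiones Mathematicae*, 227, 2022.

H. Berestycki, F. Hamel, and N. Nadirashvili. Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Communications in Mathematical Physics*, 253, 2005.

T. Bian and Z.-P. Jiang. Temporal-differential learning in continuous environments. arXiv:2006.00997, 2020.

P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Annals of Mathematics*, 168, 2008.

K. Doya. Reinforcement learning in continuous time and space. *Neural Computation*, 12, 2000.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*. Springer, 1985.

H. Furstenberg. Noncommuting random products. *Transactions of the American Mathematical Society*, 108, 1963.

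M. Gallici et al. Simplifying deep temporal difference learning. arXiv:2407.04811, 2024.

C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating diffusions. *Annals of Applied Probability*, 15, 2005.

Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *Journal of Machine Learning Research*, 23, 2022.

Z. Kobeissi and F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960, 2022.

W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

W. Mou. Statistical guarantees for continuous-time policy evaluation: Blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

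E. Nelson. The adjoint Markoff process. *Duke Mathematical Journal*, 25, 1958.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In *Conference on Learning Theory*, 2019.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

R. J. Zimmer. *Ergodic Theory and Semisimple Groups*. Birkhäuser, 1984.
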